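\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Exact Recovery for Non-convex Robust Principal Component Analysis with Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue, Deng, Panagakis and Zafeiriou proposed a gradient method for robust principal component analysis with features and stated that it converges linearly under any of three incoherence conditions. We give a short, self-contained proof. The main observation is that the sparse estimate need not be accurate. Its error reaches the gradient only after multiplication by an incoherent matrix, and this multiplication makes it small. The method is therefore a slight perturbation of gradient descent on an uncorrupted least-squares problem. Three elementary lemmas handle the initialization, and the same three handle the iteration. The proof also allows a larger step size and improves the dependence on the condition number.
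\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) asks for a low-rank matrix $L^*$, given its sum with a sparse matrix $S^*$ whose entries may be arbitrarily large \citep{candes11,chandrasekaran11}. In some applications one also has features, that is, known subspaces containing the columns and the rows of $L^*$. \citet{xue17} built such features into the fast RPCA method of \citet{yi16}. Their algorithm alternates between thresholding, which gives an estimate $S$ of $S^*$, and a gradient step on the two factors of an estimate $L$ of $L^*$. Their main result (their Theorem~2) is that the factors converge linearly.

The original proof uses thirteen lemmas and draws its central estimates from \citet{yi16} and \citet{tu16}. It bounds $L-L^*$ entry by entry and then on sparse sets, in order to obtain a descent inequality for the data term of the loss. It then derives a second descent inequality for the regularizer and a smoothness bound for each term. These are finally balanced by means of a free parameter.

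Most of these steps can be omitted. First, we use only the crude bound $\|S-S^*\|_F\le3\|L-L^*\|_F$, which follows by counting and holds for every matrix $L$. In the gradient, the sparse matrix $S-S^*$ is multiplied by a matrix with short rows, so the product is small by the Cauchy--Schwarz inequality. This removes the entrywise bound, the bound on sparse sets and the free parameter. Second, we regard the data term and the regularizer as the two components of one quadratic map. The exact Taylor formula for that map replaces both descent inequalities. Third, one global error bound, with a direct proof, converts residuals into distances in both phases. In summary:
\begin{itemize}
\item We prove the initialization and convergence theorems of \citet{xue17}, in all three incoherence cases and for rectangular matrices, using only textbook linear algebra.
\item The tolerated corruption scales with the condition number as $\kappa^{-1}$ instead of $\kappa^{-3/2}$, the constant in the step size rises from $1/192$ to $1/20$, and all constants are explicit.
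\end{itemize}

\section{Notations}

We write $A_{i\cdot}$ and $A_{\cdot j}$ for the rows and columns of a matrix $A$. Its Frobenius norm, spectral norm, largest absolute entry and largest Euclidean row norm are $\|A\|_F$, $\|A\|_2$, $\|A\|_\infty$ and $\|A\|_{2,\infty}$. The inner product is $\langle A,B\rangle=\tr(A^TB)$. An $n_1\times n_2$ matrix is \emph{$\theta$-sparse} if it has at most $\theta n_2$ non-zero entries in each row and at most $\theta n_1$ in each column.

Two factors with $r$ columns are stacked vertically as $F=[A;B]$. Stacked factors are compared by
\[
\dist(F,F^*)=\min_R\|F-F^*R\|_F,
\]
where $R$ ranges over the $r\times r$ orthogonal matrices.

\section{Related Work}

Convex RPCA \citep{candes11,chandrasekaran11} penalizes the nuclear norm of $L$ and the $l_1$-norm of $S$. Features were added to it by \citet{chiang16}. AltProj \citep{netrapalli14} alternates non-convex projections instead, and features were added to it by \citet{niranjan17}. The spectral norm bound in our Lemma~\ref{lem:sparse} is a variant of Lemma~4 of \citet{netrapalli14}.

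Fast RPCA \citep{yi16} is the closest predecessor of the algorithm studied here. For a $\mu$-incoherent matrix of rank $r$, its analysis tolerates a corruption fraction of order $1/\max\{\mu(\kappa r)^{3/2},\mu\kappa^2r\}$. We take from that work the outline of the initialization argument and the idea behind Lemma~\ref{lem:threshold}, which is to compare a missed outlier with the clean entries that outrank it.

Other feature-free gradient methods are known to need only one power of $\kappa$. \citet{zhangwanggu17} obtain this locally, with a different sparse update. \citet{zhangyang17} descend on the fixed-rank manifold. They also treat the thresholding error as a perturbation, but they need it to be a small fraction of $\|L-L^*\|_F$. ScaledGD \citep{tong21} and its learned variant \citep{cai21} precondition the factors. Their estimates of $S-S^*$ against incoherent factors are the nearest antecedents of our use of Lemma~\ref{lem:sparse}. There, such estimates are combined with row-wise and entrywise control of the error, which we do not need.

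Lemma~\ref{lem:error} is known up to constants. See \citet{tu16}, where the factors are stacked in the same way, and Lemma~6 of \citet{ge17}. We prove it by the familiar device of factoring a difference of squares. Finally, the contraction step follows the classical analysis of the nonlinear Landweber iteration \citep{hanke95}. Our contribution is the reduction showing that these few ingredients suffice.

\section{Problem Setup}

We work in the model of \citet{xue17}. The observation is $M=L^*+S^*\in\mathbb R^{n_1\times n_2}$, where $S^*$ is $\alpha$-sparse. No randomness of its support is needed. The matrix $L^*$ has rank $r$, compact SVD $U^*\Sigma^*V^{*T}$, singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$ and condition number $\kappa=\sigma_1^*/\sigma_r^*$. The features $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ have orthonormal columns and satisfy $XX^TU^*=U^*$ and $YY^TV^*=V^*$. The target is $F^*=[P^*;Q^*]$, with $P^*=X^TU^*\Sigma^{*1/2}$ and $Q^*=Y^TV^*\Sigma^{*1/2}$. Thus
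\begin{equation}\label{eq:target}
L^*=XP^*Q^{*T}Y^T,\qquad P^{*T}P^*=Q^{*T}Q^*=\Sigma^*.
\end{equation}
The three incoherence cases are:
\begin{itemize}
\item[(i)] $\|U^*\|_{2,\infty}^2\le\mu_1r/n_1$ and $\|V^*\|_{2,\infty}^2\le\mu_1r/n_2$;
\item[(ii)] $\|X\|_{2,\infty}^2\le\mu_2d_1/n_1$ and $\|Y\|_{2,\infty}^2\le\mu_2d_2/n_2$;
\item[(iii)] the two conditions together.
\end{itemize}
Summing over rows shows that $\mu_1,\mu_2\ge1$. We put $d=\sqrt{d_1d_2}$; the original proofs take $d_1=d_2=d$.

\section{Algorithm}

We recall the algorithm of \citet{xue17} in the form analysed there.

\subsection{Hard-thresholding}

Let $\theta\in[0,1]$. Each row of $A$ \emph{selects} its $\lfloor\theta n_2\rfloor$ entries of largest magnitude and \emph{rejects} the others, with ties resolved in any way. Each column likewise selects $\lfloor\theta n_1\rfloor$ entries. The matrix $\mathcal T_\theta(A)$ keeps the entries selected by both their row and their column, and is zero elsewhere. In particular, it is $\theta$-sparse.\footnote{This is the operator of \citet{yi16}, and the proofs in \citet{xue17} rely on its sparsity. The displayed formula in the latter paper keeps an entry that exceeds either threshold, which we treat as a misprint. We also follow their proofs in reading ``$\min(10\alpha+0.1)$'' as $\min(10\alpha,0.1)$, and in evaluating both partial gradients at the current iterate.}

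\subsection{Initialization}

Let $S_0=\mathcal T_\alpha(M)$ and $L_0=M-S_0$, and let $U_0\Sigma_0V_0^T$ be a rank-$r$ truncated SVD of $L_0$. The initial point is
\[
F_0=[P_0;Q_0],\qquad P_0=X^TU_0\Sigma_0^{1/2},\qquad Q_0=Y^TV_0\Sigma_0^{1/2}.
\]

\subsection{Gradient Descent}

In case (i), let $\mathcal C$ be the closed convex set of all $[P;Q]$ with
\begin{equation}\label{eq:C}
\|XP\|_{2,\infty}^2\le\frac{2\mu_1r}{n_1}\|P_0\|_2^2,\qquad
\|YQ\|_{2,\infty}^2\le\frac{2\mu_1r}{n_2}\|Q_0\|_2^2.
\end{equation}
In cases (ii) and (iii), let $\mathcal C$ be the whole space. Write $\Pi_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$. One step from $F=[P;Q]$ computes
\[
L=XPQ^TY^T,\qquad S=\mathcal T_{\alpha+\min(10\alpha,0.1)}(M-L),
\]
and moves to $F^+=\Pi_{\mathcal C}(F-\eta\nabla\mathcal L(F))$. Here $S$ is held fixed in the loss
\[
\mathcal L(F)=\frac12\|XPQ^TY^T+S-M\|_F^2+\frac1{64}\|P^TP-Q^TQ\|_F^2.
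\]
For $t\ge1$, we denote by $F_t$ the result of $t$ steps started from $\Pi_{\mathcal C}(F_0)$, and by $L_t,S_t$ the matrices $L,S$ computed from $F_t$.

\section{Analysis}

This section states the two guarantees and the resulting running time. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Convergence}

The first result is Theorem~1 of \citet{xue17}, with the same constant and without its restriction on $\alpha$.

\begin{theorem}\label{thm:init}
Let $\nu_0=\mu_1r$ in cases (i) and (iii), and $\nu_0=\mu_2d$ in case (ii). Then
\[
\dist(F_0,F^*)\le18\,\alpha\nu_0\sqrt{r\kappa\sigma_1^*}.
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Let $c=10^{-6}$ and $0<\eta\le1/(20\|L_0\|_2)$. Suppose that, in cases (i), (ii) and (iii) respectively,
\[
\alpha\le\frac{c}{\mu_1\kappa r^{3/2}},\qquad
\alpha\le\frac{c}{\mu_2d\kappa r^{1/2}},\qquad
\alpha\le c\min\Big(\frac1{\mu_2d\kappa},\frac1{\mu_1\kappa r^{3/2}}\Big).
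\]
Then for every $t\ge1$,
\[
\dist(F_t,F^*)^2\le\Big(1-\frac{\eta\sigma_r^*}{64}\Big)^t\dist(F_0,F^*)^2.
\]
In particular, $L_t\to L^*$ and $S_t\to S^*$.
\end{theorem}

Theorem~2 of \citet{xue17} asserts this contraction with unspecified constants in place of $c$ and $1/64$. It assumes $\eta\le1/(192\|L_0\|_2)$, and it has $\kappa^{3/2}$ in place of $\kappa$ in the three denominators containing $r$. Since $\kappa\ge1$, it follows from Theorem~\ref{thm:main}.

Removing the free parameter also closes a gap. The last step of the original proof requires $90\sigma_1^*/\beta$ to be at most a constant times $\sigma_r^*$, where $\beta$ is that parameter. So $\beta$ must be at least of order $\kappa$. The same inequality then forces $\alpha=O(1/(\mu_1r\kappa^2))$ in case (i) and $\alpha=O(1/(\mu_2d\kappa^2))$ otherwise. For large $\kappa$, the stated hypotheses do not imply these conditions.

\subsection{Complexity}

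Under the hypotheses of Theorem~\ref{thm:main}, inequality \eqref{eq:W0} below gives $\|L_0\|_2\le2\sigma_1^*$. With the largest permitted step, the distance therefore falls to a fraction $\epsilon$ of its initial value within $O(\kappa\log(1/\epsilon))$ steps. In cases (ii) and (iii) there is no projection, and a step costs $O(rn^2)$ operations, where $n=\max(n_1,n_2)$.

\section{Conclusion}

The recovery guarantee for non-convex RPCA with features follows from a counting argument, the Cauchy--Schwarz inequality and one error bound for balanced factors. The proof is short because incoherence is applied to the gradient, where a crude estimate of the sparse error is enough. We have not tried to optimize the constant $c$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem 1}

The following three lemmas serve for both theorems.

\begin{lemma}\label{lem:sparse}
If $W\in\mathbb R^{n_1\times n_2}$ is $\theta$-sparse and $B$ has $n_2$ rows, then
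\[
\|WB\|_F^2\le\theta n_2\|B\|_{2,\infty}^2\|W\|_F^2,\qquad
\|W\|_2^2\le\theta n_2\max_j\|W_{\cdot j}\|_2^2.
\]
\end{lemma}

\begin{proof}
Row $i$ of $WB$ is $\sum_jW_{ij}B_{j\cdot}$, a sum with at most $\theta n_2$ non-zero terms. Applying Cauchy--Schwarz and summing over $i$ gives
\[
\|WB\|_F^2\le\theta n_2\sum_j\|W_{\cdot j}\|_2^2\|B_{j\cdot}\|_2^2.
\]
The first claim follows. For the second, take $B$ to be a unit vector.
\end{proof}

\begin{lemma}\label{lem:threshold}
For any $E\in\mathbb R^{n_1\times n_2}$, the matrix $W=\mathcal T_\theta(S^*+E)-S^*$ is $(\theta+\alpha)$-sparse. Moreover:
\begin{itemize}
\item[(a)] if $\theta=\alpha$, then $\|W_{\cdot j}\|_2^2\le5\alpha n_1\|E\|_\infty^2$ for every $j$;
\item[(b)] if $\theta\ge2\alpha$, then $\|W\|_F\le3\|E\|_F$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=S^*+E$. Call a position \emph{clean} if $S^*$ vanishes there, and \emph{missed} if it is neither clean nor kept. Then $W=E$ at kept positions, $W=E-A$ at missed positions, and $W=0$ elsewhere. This gives the sparsity.

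Every missed position is rejected by its row or by its column. Suppose that row $i$ rejects the missed position $(i,j)$, and let $s\le\alpha n_2$ be the number of non-zero entries of $S^*$ in that row. At most $s-1$ of them are selected, so the row selects at least $\lfloor\theta n_2\rfloor-s+1$ clean positions $(i,k)$. Each of these satisfies
\[
|A_{ij}|\le|A_{ik}|=|E_{ik}|.
\]
The same reasoning applies to columns.

(a) There is at least one such clean position, so $|W_{ij}|\le2\|E\|_\infty$ at missed positions. A column has at most $\alpha n_1$ kept positions and at most $\alpha n_1$ missed ones, so its squared norm is at most $(1+4)\alpha n_1\|E\|_\infty^2$.

(b) There are at least $s$ such clean positions, so $A_{ij}^2\le\|E_{i\cdot}\|_2^2/s$. Hence the sum of $A_{ij}^2$ over the missed positions rejected by row $i$ is at most $\|E_{i\cdot}\|_2^2$. Adding over all rows and all columns bounds the sum over all missed positions by $2\|E\|_F^2$. Thus $\|W\|_F\le(1+\sqrt2)\|E\|_F$.
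\end{proof}

\begin{lemma}\label{lem:error}
Let $G=[A;B]$ and $G^*=[A^*;B^*]$ have blocks of matching sizes, with $A^{*T}A^*=B^{*T}B^*\succeq\sigma I$ and $\sigma>0$. Put $E=AB^T-A^*B^{*T}$. Then
\[
\sigma\dist(G,G^*)^2\le4\|E\|_F^2+\|A^TA-B^TB\|_F^2.
\]
\end{lemma}

\begin{proof}
Replacing $G^*$ by $G^*R$ with $R$ orthogonal changes neither the hypothesis nor the claim. By the polar decomposition, we may therefore assume that $G^TG^*$ is symmetric positive semidefinite. Put $D=G-G^*$ and $H=G+G^*$. Then $H^TD$ is symmetric, and $H^TH\succeq G^{*T}G^*\succeq2\sigma I$. So the matrix $Z=GG^T-G^*G^{*T}=\frac12(DH^T+HD^T)$ satisfies
\[
\|Z\|_F^2=\tfrac12\|DH^T\|_F^2+\tfrac12\tr\big((H^TD)^2\big)\ge\sigma\|D\|_F^2\ge\sigma\dist(G,G^*)^2.
\]
To bound $\|Z\|_F$ from above, expand
\begin{align*}
\|Z\|_F^2&=\|A^TA+B^TB\|_F^2-2\|A^TA^*+B^TB^*\|_F^2+\|A^{*T}A^*+B^{*T}B^*\|_F^2,\\
\|E\|_F^2&=\langle A^TA,B^TB\rangle-2\langle A^TA^*,B^TB^*\rangle+\langle A^{*T}A^*,B^{*T}B^*\rangle.
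\end{align*}
The identity $\|x+y\|^2-4\langle x,y\rangle=\|x-y\|^2$, applied term by term, gives
\[
\|Z\|_F^2-4\|E\|_F^2=\|A^TA-B^TB\|_F^2-2\|A^TA^*-B^TB^*\|_F^2.
\]
Dropping the last term finishes the proof.
\end{proof}

We now prove Theorem~\ref{thm:init}. In case (ii), $U^*=X(X^TU^*)$ and $\|X^TU^*\|_2\le1$, so $\|U^*\|_{2,\infty}\le\|X\|_{2,\infty}$. Likewise $\|V^*\|_{2,\infty}\le\|Y\|_{2,\infty}$. Hence in every case
\[
\|L^*\|_\infty\le\sigma_1^*\|U^*\|_{2,\infty}\|V^*\|_{2,\infty}\le\nu_0\sigma_1^*/\sqrt{n_1n_2}.
\]
Let $W_0=S_0-S^*=L^*-L_0$. Lemma~\ref{lem:threshold}(a) with $E=L^*$ and Lemma~\ref{lem:sparse} give
\begin{equation}\label{eq:W0}
\|W_0\|_2^2\le2\alpha n_2\cdot5\alpha n_1\|L^*\|_\infty^2\le10(\alpha\nu_0\sigma_1^*)^2.
\end{equation}
A truncated SVD is a best approximation in the spectral norm, so $U_0\Sigma_0V_0^T$ is at least as close to $L_0$ as $L^*$ is. Thus $U_0\Sigma_0V_0^T-L^*$ has spectral norm at most $2\|W_0\|_2$. Its rank is at most $2r$, so its squared Frobenius norm is at most $8r\|W_0\|_2^2$.

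Apply Lemma~\ref{lem:error} to $G=[U_0;V_0]\Sigma_0^{1/2}$ and $G^*=[U^*;V^*]\Sigma^{*1/2}$, for which $A^TA=B^TB=\Sigma_0$. Multiplying the two blocks by $X^T$ and $Y^T$ cannot increase the distance, so
\[
\dist(F_0,F^*)^2\le\dist(G,G^*)^2\le\frac{32r\|W_0\|_2^2}{\sigma_r^*}\le320\,\alpha^2\nu_0^2r\kappa\sigma_1^*.
\]
Since $320<18^2$, the theorem follows.\qed

\subsection{Proof of Theorem 2}

Let $\nu=\mu_1r$ in case (i), and $\nu=\mu_2d$ in cases (ii) and (iii). In every case the hypothesis gives
\[
\alpha\kappa\nu\le c,\qquad\alpha\kappa\nu_0\sqrt r\le c.
\]
In particular $\alpha\le c$, so the iteration thresholds at level $11\alpha$.

\paragraph{The starting point.}
Let $\mathcal B=\{F:\dist(F,F^*)\le\sqrt{\sigma_r^*}/24\}$. By \eqref{eq:target} and the triangle inequality,
\begin{equation}\label{eq:norms}
\|P\|_2^2,\ \|Q\|_2^2\in[\sigma_1^*/2,\,2\sigma_1^*]\qquad\text{for all }[P;Q]\in\mathcal B.
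\end{equation}
Theorem~\ref{thm:init} gives $\dist(F_0,F^*)\le18c\sqrt{\sigma_r^*}$, so $F_0\in\mathcal B$. This has two consequences. First, $\|L_0\|_2\ge\|P_0\|_2^2\ge\sigma_1^*/2$, so $\eta\le1/(10\sigma_1^*)$. Second, $\mathcal C$ contains $F^*R$ for every orthogonal $R$. Indeed, in case (i),
\[
\|XP^*R\|_{2,\infty}^2=\|U^*\Sigma^{*1/2}\|_{2,\infty}^2\le\frac{\mu_1r}{n_1}\sigma_1^*\le\frac{2\mu_1r}{n_1}\|P_0\|_2^2,
\]
and likewise for $Q^*$. Projection onto a closed convex set is non-expansive, so $\Pi_{\mathcal C}$ never increases $\dist(\cdot,F^*)$. The iteration therefore starts in $\mathcal B\cap\mathcal C$, at distance at most $\dist(F_0,F^*)$. It suffices to prove
\begin{equation}\label{eq:step}
\dist(F^+,F^*)^2\le\Big(1-\frac{\eta\sigma_r^*}{64}\Big)\dist(F,F^*)^2\qquad\text{for all }F\in\mathcal B\cap\mathcal C,
\end{equation}
since then $F^+\in\mathcal B\cap\mathcal C$ and induction applies.

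\paragraph{The residual.}
Equip pairs of matrices with the Euclidean norm $\|\cdot\|$, and define the homogeneous quadratic map
\[
\Phi([P;Q])=\Big(XPQ^TY^T,\ \tfrac1{\sqrt{32}}(P^TP-Q^TQ)\Big).
\]
Let $m=\max(\|P\|_2,\|Q\|_2)$. By the product rule, the two components of the derivative of $\Phi$ in a direction $[A;B]$ have norms at most $m(\|A\|_F+\|B\|_F)$ and $\frac{2m}{\sqrt{32}}(\|A\|_F+\|B\|_F)$. Hence, for every $F=[P;Q]$,
\begin{equation}\label{eq:Phi}
\|\Phi'(F)\|_{\mathrm{op}}\le\tfrac32m,\qquad
\|\Phi(F)\|=\tfrac12\|\Phi'(F)F\|\le\|F\|_F^2.
\end{equation}

Now fix $F=[P;Q]\in\mathcal B\cap\mathcal C$. Choose $R$ attaining $\dist(F,F^*)$, and put
\[
\Delta=F-F^*R,\qquad J=\Phi'(F),\qquad e=\Phi(F)-(L^*,0),\qquad\rho=\|e\|.
\]
By \eqref{eq:target}, $\Phi(F-\Delta)=(L^*,0)$. The exact expansion $\Phi(F-\Delta)=\Phi(F)-J\Delta+\Phi(\Delta)$ therefore reads
\begin{equation}\label{eq:taylor}
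J\Delta=e+\Phi(\Delta).
\end{equation}
Since $\|PQ^T-P^*Q^{*T}\|_F=\|L-L^*\|_F$, Lemma~\ref{lem:error} gives
\begin{equation}\label{eq:error}
\sigma_r^*\|\Delta\|_F^2\le32\rho^2.
\end{equation}
With $W=S-S^*$, the loss is $\frac12\|e+(W,0)\|^2$. Writing $J^T$ for the adjoint of $J$, we obtain
\[
\nabla\mathcal L(F)=J^Te+N,\qquad N=[X^TWYQ;\ Y^TW^TXP].
\]

\paragraph{The perturbation.}
Lemma~\ref{lem:threshold}(b) with $E=L^*-L$ shows that $W$ is $12\alpha$-sparse and $\|W\|_F\le3\rho$. We bound the first block of $N$ by Lemma~\ref{lem:sparse}. In case (i) we take $B=YQ$ and use \eqref{eq:C}. In the other cases we take $B=Y$, or apply the lemma to $W^T$ with $B=X$, whichever is better. This gives
\[
\|X^TWYQ\|_F^2\le12\alpha\|W\|_F^2\cdot
\begin{cases}
2\mu_1r\|Q_0\|_2^2&\text{in case (i)},\\
\mu_2\min(d_1,d_2)\|Q\|_2^2&\text{in cases (ii) and (iii)}.
\end{cases}
\]
By \eqref{eq:norms}, the last factor is at most $4\nu\sigma_1^*$. The second block of $N$ is bounded in the same way. Hence
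\begin{equation}\label{eq:N}
\|N\|_F^2\le2\cdot12\alpha\cdot9\rho^2\cdot4\nu\sigma_1^*\le864\,c\,\sigma_r^*\rho^2\le\frac{\sigma_r^*\rho^2}{24^2}.
\end{equation}

\paragraph{The contraction.}
By \eqref{eq:taylor} and \eqref{eq:Phi},
\[
\langle\nabla\mathcal L(F),\Delta\rangle
=\langle e,e+\Phi(\Delta)\rangle+\langle N,\Delta\rangle
\ge\rho^2-\rho\|\Delta\|_F^2-\|N\|_F\|\Delta\|_F.
\]
Because $F\in\mathcal B$ and \eqref{eq:N} holds, each subtracted term is at most $\rho\sqrt{\sigma_r^*}\|\Delta\|_F/24$. By \eqref{eq:error}, this is at most $\rho^2/4$. So the inner product is at least $\rho^2/2$. Also, by \eqref{eq:Phi}, \eqref{eq:norms} and \eqref{eq:N},
\[
\|\nabla\mathcal L(F)\|_F^2\le\Big(\frac{3\sqrt2}{2}+\frac1{24}\Big)^2\sigma_1^*\rho^2\le5\sigma_1^*\rho^2.
\]
Since $\Pi_{\mathcal C}$ does not increase the distance and $\eta\le1/(10\sigma_1^*)$,
\begin{align*}
\dist(F^+,F^*)^2&\le\|\Delta-\eta\nabla\mathcal L(F)\|_F^2\\
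&\le\|\Delta\|_F^2-\eta\rho^2+5\eta^2\sigma_1^*\rho^2
\le\|\Delta\|_F^2-\frac\eta2\rho^2.
\end{align*}
Together with \eqref{eq:error}, this proves \eqref{eq:step}. Finally, $\dist(F_t,F^*)\to0$ implies $L_t\to L^*$, and Lemma~\ref{lem:threshold}(b) then gives $S_t\to S^*$.\qed

\end{document}
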